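\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Hn}{\mathcal H_0}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bfseries Five Points Are Necessary and Sufficient for Ordinal Patterns to Characterize Spatial Independence on Random Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal-pattern tests of spatial independence record the relative order of the observations at each location and its $m-1$ nearest neighbours, and compare the pattern frequencies with the uniform law. We determine the values of $m$ for which uniformity implies independence. Let a stationary random field be observed on a Poisson or Cox point cloud in $\R^d$. We prove that one fixed set of $40$ patterns of length five has probability at least $1/3$, and that for ergodic data equality holds only if the observations are i.i.d. No mixing, moment, continuity or isotropy condition is needed. The resulting distribution-free test is valid in finite samples, is consistent against every ergodic alternative in this setting, and detects weak dependence at the optimal rate. Length five cannot be reduced: in every dimension there is a field with finite-range dependence whose patterns of length four on a periodic Poisson cloud are exactly uniform. Length three fails even on the homogeneous Poisson cloud in the plane. On a lattice no fixed length suffices, so the characterization is a consequence of the randomness of the locations.
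\end{abstract}

\section{Introduction}

Spatial dependence can act on the mean, the dispersion or the tails of the observations, and it can act at any scale. The analyst rarely knows which form to expect. The main promise of a nonparametric test is that, with enough data, it will find whichever form is present.

To fix ideas, let $\V\subset\R^d$ be a set of locations with a real observation $X_v$ at each $v\in\V$, and consider
\[
\Hn:\ (X_v)_{v\in\V}\ \text{is i.i.d.\ given }\V
\qquad\text{vs.}\qquad
\mathcal H_1:\ \Hn\ \text{fails.}
\]

Ordinal patterns were introduced for time series by \citet{BP}, and were used to test $\Hn$ on lattices by \citet{WK}. \citet{Micali} carried the method over to irregular point clouds. They attach to each location the ordinal pattern of its own observation and those of its $m-1$ nearest neighbours, and test whether these patterns are uniformly distributed. They give a null limit law, study the power by simulation, recommend $m=3$ or $m=4$, and list the selection of $m$ among their open problems.

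Such a test examines a consequence of $\Hn$. It is an omnibus test only if that consequence implies $\Hn$, and this converse has not been available. The question has a history in symbolic spatial analysis: the consistency of the test of \citet{L10} was disputed by \citet{Els} and revisited by \citet{L16}. There is also reason to expect a negative answer. On a lattice, dependent variables can be $m$-wise independent, so a universally consistent test, such as that of \citet{MW} for time series, has to examine blocks of unbounded size. For quadratic statistics such as Moran's $I$, \citet{Su} have characterized consistency, but only against patterns in the mean.

We show that on Poisson and Cox point clouds the converse holds for a fixed $m$, and we find the smallest one. \emph{In every spatial dimension, uniformity of the nearest-neighbour patterns characterizes independence on this class of clouds if and only if $m\ge5$.} At $m=5$ a single pattern probability suffices, and every form of dependence increases it. At the recommended values $m=3$ and $m=4$ there are dependent fields whose patterns are exactly uniform.

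The positive result builds on two earlier ideas. The first is the four-point characterization of bivariate independence due to \citet{Yan} and \citet{BD}, known in combinatorics through \citet{KP} and \citet{Chan}. The second is the replacement of a random vector by its distance from a centre, which \citet{HH} justified by a theorem of \citet{RS}. Those tests concern i.i.d.\ pairs and compare observations across the whole sample. What is new here is that, for an arbitrary dependent field, the four nearest neighbours of a point already form an exact four-point sample from a random bivariate law, and that these local laws detect all dependence. The benefit of random locations recalls the alias-free sampling of \citet{SS}, which concerns the spectrum. The negative results do not follow from the known failure of three-point bivariate patterns, because here the pattern includes the centre and all centres see the same field.

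Section~\ref{sec:frame} sets up the model. Section~\ref{sec:char} states the characterization, and Section~\ref{sec:test} turns it into a test. Section~\ref{sec:min} shows that five is the minimal length, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Mathematical Framework}\label{sec:frame}

For $v\in\V$ put $v_0=v$, and let $v_1,v_2,\dots$ be the other locations in order of increasing Euclidean distance from $v$. Ties in distance have probability zero for the random clouds below, and are otherwise broken by a fixed rule. Given an \emph{embedding dimension} $m\ge2$, the ordinal pattern $\Pi_m(v)\in\mathcal S_m$ is the permutation that sorts $(X_{v_0},\dots,X_{v_{m-1}})$. This is the encoding of \citet{Micali}. We write $\Xi=\{(v,X_v):v\in\V\}$ for the data and $B(x,r)$ for the closed ball.

\begin{assumption}\label{ass}
The process $\Xi$ is stationary under translations of $\R^d$, and almost surely no two observations are equal. There is a random measure
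\[
M(dx,du)=\Lambda(dx)\,K_x(du),\qquad \Lambda(dx)=\lambda(x)\,dx,\qquad \gamma:=\E\Lambda([0,1]^d)\in(0,\infty),
\]
where each $K_x$ is a probability measure on $\R$, such that given $M$ the process $\Xi$ is Poisson with intensity $M$.
\end{assumption}

In words, the locations form a Cox process, and given $M$ the observation at $v$ is drawn from $K_v$. The second requirement does not restrict the field that is sampled.

\medskip\noindent\textbf{Example.}
Let $\V$ be a stationary Cox process with $\Lambda$ as above. It may be a homogeneous Poisson process, a log-Gaussian Cox process, a Thomas cluster process, or a periodic Poisson process with a uniform random shift. Let $(X_x)_{x\in\R^d}$ be \emph{any} stationary random field, independent of $\V$, that produces no ties. Throughout, we ask of a field only that its finite-dimensional laws depend measurably on the locations. Then Assumption~\ref{ass} holds, by Lemma~\ref{lem:finetti} in Appendix~\ref{app:aux}. The field may have a nugget effect, heavy tails or long memory, and it may be uncorrelated. Assumption~\ref{ass} also allows preferential sampling, since $\lambda$ and $K$ may be dependent.

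\medskip
The laws of $\Xi$ and $M$ determine each other, so $M$ is stationary, and $M$ is ergodic if and only if $\Xi$ is; see \citet[Chapter~13]{LP} and \citet[Section~12.3]{DVJ}. We formalize the null hypothesis as
\[
\Hn:\quad M=\Lambda\otimes G\ \text{ almost surely, for some probability measure }G.
\]
If $\Xi$ is ergodic, then $G$ is not random, and $\Hn$ says exactly that the observations are i.i.d.\ with law $G$ given the locations. Without ergodicity $G$ may be random, which cannot be detected from one realization.

The pattern distribution at a typical location is
\[
p_m(\pi):=\frac1\gamma\,\E\sum_{v\in\V\cap[0,1]^d}\mathbf 1\{\Pi_m(v)=\pi\},\qquad \pi\in\mathcal S_m .
\]
For ergodic $\Xi$ it is the limit of the empirical pattern frequencies in growing cubes. If $p_m$ is uniform, then so is $p_{m'}$ for every $m'<m$.

\section{Characterization theorem for spatial ordinal patterns}\label{sec:char}

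Define
\begin{equation}\label{eq:Y}
Y_v:=\mathbf 1\bigl\{\max(X_{v_1},X_{v_2})<\min(X_{v_3},X_{v_4})\ \text{ or }\ \min(X_{v_1},X_{v_2})>\max(X_{v_3},X_{v_4})\bigr\}.
\end{equation}
Thus $Y_v=1$ when the values at the two nearest neighbours lie both below, or both above, the values at the next two. This event consists of $40$ of the $120$ patterns of length five. Let $\theta$ be their total probability under $p_5$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and suppose that Assumption~\ref{ass} holds. Then
\[
\theta\ge\tfrac13,
\]
and the following statements are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Hn$ holds;
\item $p_m$ is uniform for every $m$;
\item $p_5$ is uniform;
\item $\theta=1/3$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The idea is to condition on $M$ and on the distance to the fifth neighbour. The four nearer points are then an i.i.d.\ sample from a ball, and $Y_v-\frac13$ is an unbiased estimator of a nonnegative measure of dependence between distance and value in that ball. Contributions from different centres, radii and realizations therefore cannot cancel.

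The same argument applies to a finite sample, with no stationarity and no edge correction.

\begin{proposition}\label{prop:finite}
Let $n\ge5$ and let $V_1,\dots,V_n$ be i.i.d.\ with any density on $\R^d$. Let $X$ be any random field that is independent of them and produces no ties. Then $\E Y_{V_1}\ge1/3$, with equality if and only if $(X_{V_1},\dots,X_{V_n})$ is independent of $(V_1,\dots,V_n)$.
\end{proposition}

\begin{remark}\label{rem:lattice}\upshape
Some condition on the locations is necessary. Suppose that $\V$ has more than $m$ points, at mutual distances at least $\delta>0$, as on a lattice. Tile $\R^d$ by small cubes of diameter less than $\delta$, group them into large cubes, and shift the tiling uniformly. In each large cube draw independent uniform variables $U_1,\dots,U_m$, and put
\[
X=\sum_{k=1}^m i^{\,k-1}U_k \pmod 1\qquad\text{on its $i$-th small cube.}
\]
This is the polynomial device of \citet{Joffe}. A nonsingular integer matrix preserves Haar measure on the torus, so any $m$ observations are i.i.d.\ and the patterns of length $m$ are uniform. Yet any $m+1$ observations in one large cube satisfy a nontrivial integer relation modulo $1$, and this occurs with positive probability when the cubes are large enough.

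Applied to the points themselves, the device defeats any fixed $m$ on any cloud. Dependence that is built on the realized point set, as in an autoregression on the neighbour graph, therefore admits no general result of this kind. Such models need not satisfy Assumption~\ref{ass}.
\end{remark}

\section{Test statistics}\label{sec:test}

Suppose that the data are observed in the centred cube $W_n$ of volume $n$, which contains $N$ locations. Compute the neighbours within $W_n$, and put
\[
S_n:=\sum_{v\in\V\cap W_n}\bigl(Y_v-\tfrac13\bigr),
\]
with $Y_v=\frac13$ if $N\le4$. Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $S_n$ when the ranks $1,\dots,N$ are assigned to the locations uniformly at random. It depends only on the locations. We reject $\Hn$ when $S_n>q_{1-\alpha}$.

To describe weak dependence, let $F$ be the law of a typical observation, so that $\E M(dx,du)=\gamma\,dx\,F(du)$. The \emph{$\varepsilon$-dilution} of $\Xi$ keeps each observation with probability $\varepsilon$ and otherwise replaces it by a draw from $F$, independently over the locations. For a field as in the Example, dilution multiplies the covariance of $f(X_x)$ and $g(X_y)$ by $\varepsilon^2$, for $x\ne y$ and all bounded $f,g$.

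Finally, let $\kappa_d$ be the least number of cones covering $\R^d\setminus\{0\}$ such that any two vectors in one cone make an angle less than $\pi/3$. In the plane $\kappa_2=6$.

\begin{theorem}\label{thm:test}
Let $0<\alpha<1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item On every finite point cloud, the test has level at most $\alpha$ for exchangeable observations without ties, and $q_{1-\alpha}\le\kappa_d\sqrt{8N\log(1/\alpha)}$.
\item Let $\Xi$ be ergodic, satisfy Assumption~\ref{ass} and violate $\Hn$. There is $c>0$ such that, for the $\varepsilon_n$-dilution of $\Xi$ with $\sqrt n\,\varepsilon_n^2\to\infty$,
\[
\mathbb P(S_n\ge c\,n\varepsilon_n^2)\to1\qquad\text{and}\qquad \mathbb P(S_n>q_{1-\alpha})\to1 .
\]
In particular, taking $\varepsilon_n=1$, the test is consistent against $\Xi$.
\item There is a process $\Xi$ as in (b) such that, if $\sqrt n\,\varepsilon_n^2\to0$, no level-$\alpha$ test of any kind has limiting power above $\alpha$ against its $\varepsilon_n$-dilution.
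\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:test}. The result extends to the statistic of \citet{Micali},
\[
L_n=N\,\mathrm{ALR}(\hat{\mathbf p}_n)^\top\bigl(J\widehat V_nJ^\top\bigr)^{-1}\mathrm{ALR}(\hat{\mathbf p}_n).
\]
Here $\hat{\mathbf p}_n$ is the vector of pattern frequencies, $\mathrm{ALR}$ is the additive log-ratio map, $J$ is its invertible Jacobian at the uniform law, and $\widehat V_n$ is a covariance estimate. We set $L_n=\infty$ if some pattern does not occur.

\begin{corollary}
Let $m\ge5$ and let $\Xi$ be as in Theorem~\ref{thm:test}(b). If $\widehat V_n$ is positive definite and $\|\widehat V_n\|_2=o_{\mathbb P}(n)$, then $L_n\to\infty$ in probability.
\end{corollary}

\begin{proof}
The ratio $S_n/N$ is a fixed linear function of $\hat{\mathbf p}_n-\frac1{m!}\mathbf 1$. By Theorem~\ref{thm:test}(b) it exceeds a positive constant with probability tending to one. The same then holds for $\|\mathrm{ALR}(\hat{\mathbf p}_n)\|$, because $\mathrm{ALR}$ is a homeomorphism from the open simplex onto $\R^{m!-1}$ that sends the uniform law to $0$. Now use $L_n\ge N\|\mathrm{ALR}(\hat{\mathbf p}_n)\|^2/(\|J\|_2^2\|\widehat V_n\|_2)$ and $N/n\to\gamma$.
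\end{proof}

\section{Minimal Embedding Dimension}\label{sec:min}

The indicator \eqref{eq:Y} ignores the value at the centre. One might hope to use that value in place of the fourth neighbour. No function of the patterns of length four can do this, even on a Poisson cloud and for short-range dependence.

\begin{theorem}\label{thm:four}
For every $d\ge1$ there are a uniformly shifted Poisson process $\V$, whose intensity is periodic and lies between two positive constants, and an independent stationary field $X$ with finite range of dependence, with the following properties. The process $\Xi$ is ergodic, satisfies Assumption~\ref{ass} and violates $\Hn$, but $(X_{v_0},X_{v_1},X_{v_2},X_{v_3})$ is exchangeable at a typical location. In particular, $p_2$, $p_3$ and $p_4$ are uniform.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:four} together give the threshold.

\begin{corollary}
Fix $d\ge1$. Uniformity of $p_m$ is equivalent to $\Hn$ for all ergodic processes satisfying Assumption~\ref{ass} if and only if $m\ge5$.
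\end{corollary}

For $m=3$ the failure occurs already for completely random locations.

\begin{theorem}\label{thm:three}
Let $\V$ be a homogeneous Poisson process in $\R^2$. There is an independent stationary field $X$ such that $\Xi$ is ergodic, satisfies Assumption~\ref{ass} and violates $\Hn$, but $p_3$ is uniform.
\end{theorem}

Both constructions are given in Appendix~\ref{app:counter}.

\section{Conclusions}\label{sec:concl}

Nearest-neighbour ordinal patterns discard the magnitudes of the observations, the distances and the directions. On Poisson and Cox clouds, patterns of length five nevertheless retain every departure from independence, and shorter patterns do not. This gives a theoretical reason to use $m=5$. Doing so does not require a statistic with $119$ degrees of freedom, since the one-sided count $S_n$ is already consistent and rate optimal.

Two questions remain open. First, Theorem~\ref{thm:four} uses a non-constant intensity. If attention is restricted to the homogeneous Poisson process in the plane, Theorems~\ref{thm:main} and~\ref{thm:three} show that the minimal length is four or five, and we have not decided which. Second, Gibbs and determinantal clouds without a minimal spacing lie between Assumption~\ref{ass} and Remark~\ref{rem:lattice}. We do not know whether a fixed length suffices for them.

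\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first fix a non-random measure $M(dx,du)=\lambda(x)\,dx\,K_x(du)$. Call it \emph{regular} if
\[
T:=\Lambda(\R^d)\in(0,\infty],\qquad \Lambda(B(0,r))=O(r^d)\ \text{ as }r\to\infty,\qquad M(\R^d\times\{u\})=0\ \text{ for all }u .
\]
For $x\in\R^d$ put $t_x(y)=\Lambda(B(x,|y-x|))$. The function $r\mapsto\Lambda(B(x,r))$ is continuous, so $t_x$ maps $\Lambda$ to Lebesgue measure on $(0,T)$. Let $M_x$ be the image of $M$ under $(y,u)\mapsto(t_x(y),u)$. For finite $t\in(0,T]$ define
\[
\mu_{x,t}:=t^{-1}M_x|_{[0,t]\times\R}.
\]
This is a probability measure on $\R^2$ with continuous marginals. We use the functional $\tau$ of Theorem~\ref{thm:yan} in Appendix~\ref{app:aux}, which is nonnegative and vanishes exactly on product measures.

\begin{lemma}\label{lem:sample}
Let $M$ be regular, and take a Poisson process with intensity $M$. Let $Y(x)$ be the indicator \eqref{eq:Y} formed from the four points nearest to $x$, with $Y(x)=\frac13$ if there are fewer than four points. Then
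\[
\E Y(x)-\frac13=\int_0^T\tau(\mu_{x,t})\,\frac{t^4e^{-t}}{24}\,dt+\frac{T^4e^{-T}}{24}\,\tau(\mu_{x,T}),
\]
where the last term is omitted if $T=\infty$.
\end{lemma}

\begin{proof}
The image of the process under $(y,u)\mapsto(t_x(y),u)$ is Poisson with intensity $M_x$. Its first coordinates form a unit-rate Poisson process on $(0,T)$. They are almost surely distinct, and hence in the same order as the distances from $x$. The fifth has density $t^4e^{-t}/24$ on $(0,T)$. Given that it equals $t$, the four earlier points are an i.i.d.\ sample from $\mu_{x,t}$, sorted by first coordinate. The conditional mean of $Y(x)-\frac13$ is therefore $\tau(\mu_{x,t})$. If $T<\infty$, then with probability $T^4e^{-T}/24$ there are exactly four points, and they are an i.i.d.\ sample from $\mu_{x,T}$.
\end{proof}

The last step of the next proof is a form of the injectivity theorem of \citet{RS}.

\begin{lemma}\label{lem:inj}
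Let $M$ be regular and not of the form $\Lambda\otimes G$. Then for Lebesgue-almost every $x$ there is $t_0<T$ such that $\mu_{x,t}$ is not a product measure for any $t>t_0$.
\end{lemma}

\begin{proof}
If $\mu_{x,t}$ is a product, then so is $\mu_{x,t'}$ for $t'<t$, with the same second marginal. Let $A$ be the set of $x$ at which the conclusion fails. For each $x\in A$ there is thus a distribution function $G_x$ such that
\begin{equation}\label{eq:balls}
M\bigl(B(x,r)\times(-\infty,u]\bigr)=G_x(u)\,\Lambda(B(x,r))\qquad\text{for all }r>0,\ u\in\R .
\end{equation}

We claim that $G_x$ does not depend on $x\in A$. Take $x,y\in A$ and put $\delta=|x-y|$. Then $B(x,r)\subset B(y,r+\delta)\subset B(x,r+2\delta)$. By \eqref{eq:balls}, $G_x(u)$ and $G_y(u)$ are the $\Lambda$-averages of one $[0,1]$-valued function over the first two of these balls. Hence, for all large $r$,
\[
|G_x(u)-G_y(u)|\le1-\frac{\Lambda(B(x,r))}{\Lambda(B(x,r+2\delta))}.
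\]
If the left side were positive, $\Lambda(B(x,r))$ would grow exponentially, contrary to regularity. So $G_x=G$ on $A$.

Suppose that $A$ is not a null set. Fix $u$ and put $\sigma(dy)=\{K_y((-\infty,u])-G(u)\}\Lambda(dy)$. By \eqref{eq:balls}, $\sigma$ vanishes on every ball centred in $A$. Since $e^{-|y-x|^2}=\int_0^\infty2re^{-r^2}\mathbf 1\{|y-x|\le r\}\,dr$, the function
\[
x\longmapsto\int e^{2x\cdot y}e^{-|y|^2}\sigma(dy)
\]
vanishes on $A$. By the growth bound it extends to an entire function on $\mathbb C^d$, so it vanishes identically. Its values at imaginary $x$ form the Fourier transform of the finite signed measure $e^{-|y|^2}\sigma(dy)$. Thus $\sigma=0$ for every $u$, and $M=\Lambda\otimes G$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely, $M$ is either zero or regular with $T=\infty$. Indeed, a nonzero stationary random measure has infinite mass, the ergodic theorem gives the growth bound, and an atom in the value coordinate would produce ties with positive probability. The Mecke formula \citep[Theorem~4.1]{LP}, applied given $M$, and Lemma~\ref{lem:sample} yield
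\begin{equation}\label{eq:theta}
\theta-\frac13=\frac1\gamma\,\E\int_{[0,1]^d}\int_0^\infty\tau(\mu_{x,t})\,\frac{t^4e^{-t}}{24}\,dt\,\Lambda(dx)\ \ge\ 0 .
\end{equation}

Under $\Hn$ the observations are exchangeable given the locations, so (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv). Assume (iv). By stationarity, \eqref{eq:theta} holds for every unit cube. So almost surely $\tau(\mu_{x,t})=0$ for $\Lambda$-almost every $x\in\R^d$ and almost every $t>0$. If $\Lambda\ne0$, these $x$ form a set of positive Lebesgue measure, and Lemma~\ref{lem:inj} shows that $M$ is a product. This is (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $f$ be the density. By Lemma~\ref{lem:finetti}, the pairs $(V_i,X_{V_i})$ can be taken conditionally i.i.d.\ with law $M=f(x)\,dx\,K_x(du)$. This measure is almost surely regular, with $T=1$. The proof of Lemma~\ref{lem:sample} gives
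\[
\E Y_{V_1}-\tfrac13=\E\iint\tau(\mu_{x,t})\,\beta_n(dt)\,f(x)\,dx\ge0,
\]
where $\beta_n$ is the Beta$(5,n-5)$ law for $n>5$ and the unit mass at $1$ for $n=5$. If equality holds, Lemma~\ref{lem:inj} shows that $M$ is almost surely a product. Its first factor is not random, so the values are independent of the locations. Conversely, that independence makes the values exchangeable given the locations, and then $\E Y_{V_1}=\frac13$.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

By the cone argument of \citet{Stone}, a location $z$ is among the four nearest neighbours of at most $4\kappa_d$ other locations. Indeed, if $y,y'$ lie in one of the $\kappa_d$ cones with apex $z$ and $|y'-z|\le|y-z|$, then $|y-y'|<|y-z|$. So among any five locations in one cone, the farthest from $z$ has four neighbours strictly nearer than $z$.

\medskip\noindent\emph{Part (a).}
The ranks are uniformly permuted, which gives the level. To bound the quantile we may take the observations to be i.i.d. Then $\E S_n=0$, and changing one observation changes $S_n$ by at most $4\kappa_d$. The bounded differences inequality \citep{McD} gives $\mathbb P(S_n>y)\le\exp\{-y^2/(8\kappa_d^2N)\}$ for $y>0$.

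\medskip\noindent\emph{Part (b).}
Given $M$, the $\varepsilon$-dilution is Poisson with intensity $M^\varepsilon=\varepsilon M+(1-\varepsilon)\Lambda\otimes F$. The law $F$ has no atoms, so $M^\varepsilon$ is regular. Let $U_t$ be the uniform law on $[0,t]$, let $G_{x,t}$ be the second marginal of $\mu_{x,t}$, and let $C$ be the function that Theorem~\ref{thm:yan} attaches to $\mu_{x,t}$. The local law of $M^\varepsilon$ is
\[
\mu^\varepsilon_{x,t}=\varepsilon\mu_{x,t}+(1-\varepsilon)\,U_t\otimes F .
\]
Both components have first marginal $U_t$, so the function attached to $\mu^\varepsilon_{x,t}$ is $\varepsilon C$. Theorem~\ref{thm:yan} gives
\[
\tau(\mu^\varepsilon_{x,t})\ge\varepsilon^2h(x,t),\qquad
h(x,t):=24\min\Bigl\{\iint C^2\,dU_t\,dG_{x,t},\ \iint C^2\,dU_t\,dF\Bigr\}.
\]

We claim that $h(x,t)>0$ whenever $\mu_{x,t}$ is not a product. In that case $C(s,u)\ne0$ for some $s\in(0,t)$ and some $u$. Moving $u$ to a nearest point of the support of $G_{x,t}$ does not change $C(s,u)$. Almost surely that support lies in the support of $F$ for all $x$ and $t$, because $\E M=\gamma\,dx\otimes F$. The claim follows from the continuity of $C$.

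Put
\[
g_R(x)=\int_0^{\Lambda(B(x,R))}h(x,t)\,\frac{t^4e^{-t}}{24}\,dt .
\]
Since $\Hn$ fails, Lemma~\ref{lem:inj} and monotone convergence provide an $R$ with $2c:=\E\int_{[0,1]^d}g_R\,d\Lambda>0$. Now apply the Mecke formula and Lemma~\ref{lem:sample} to the restriction of $M^{\varepsilon_n}$ to $W_n\times\R$. All terms are nonnegative, including those near the boundary. Keep only those with $B(x,R)\subset W_n$ and $t<\Lambda(B(x,R))$, which the restriction does not affect. The ergodic theorem for the stationary random measure $g_R\Lambda$ gives, almost surely,
\[
\E[S_n\mid M]\ge\varepsilon_n^2\int_{\{x:\,B(x,R)\subset W_n\}}g_R\,d\Lambda=(2c+o(1))\,n\varepsilon_n^2 .
\]

Adding one marked point changes $S_n$ by at most $4\kappa_d+1$. The Poincar\'e inequality \citep[Theorem~18.7]{LP} bounds the variance of a Poisson functional by the integral of the mean squared effect of adding a point. Hence, almost surely,
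\[
\Var(S_n\mid M)\le(4\kappa_d+1)^2\Lambda(W_n)=O(n).
\]
If $\sqrt n\,\varepsilon_n^2\to\infty$, then Chebyshev's inequality given $M$ and dominated convergence yield $\mathbb P(S_n\ge c\,n\varepsilon_n^2)\to1$. By part (a), $q_{1-\alpha}=O_{\mathbb P}(\sqrt n)$, so the power tends to one.

\medskip\noindent\emph{Part (c).}
Take $\lambda\equiv1$, and attach independent fair signs to the cells of a uniformly shifted unit grid. On a cell with sign $\pm$, let $K_x$ have density $1\pm\psi$ on $[0,1]$, where $\psi(u)=\operatorname{sgn}(u-\frac12)$. This process is ergodic and violates $\Hn$.

Compare its $\varepsilon$-dilution with i.i.d.\ uniform observations. We may reveal the shift and all the data in the $O(n)$ cells that meet $W_n$. The cells are then independent, and in each the likelihood ratio is $\frac12(Z_++Z_-)$, where $Z_\pm=\prod_v(1\pm\varepsilon\psi(X_v))$. Under the null, $\E Z_\pm^2=e^{\varepsilon^2}$ and $\E Z_+Z_-=e^{-\varepsilon^2}$. The likelihood ratio of one cell thus has second moment $\cosh\varepsilon^2\le e^{\varepsilon^4/2}$. The $\chi^2$-divergence of the full experiment is at most $e^{O(n\varepsilon_n^4)}-1\to0$, so the total variation distance tends to zero. \qed

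\section{Proofs of Theorems~\ref{thm:four} and~\ref{thm:three}}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We take $X_x=\zeta(x)+\eta_x$. Here $\zeta$ is a field of signs with the same law as $-\zeta$, and the $\eta_x$ are independent standard normal variables, independent of $\zeta$. A law on $\{\pm1\}^4$ is determined by its mixed moments. For $(\zeta(v_0),\dots,\zeta(v_3))$ the odd moments vanish, and there is only one mixed moment of order four. Exchangeability therefore follows if the six moments $\E\zeta(v_i)\zeta(v_j)$, $0\le i<j\le3$, are equal at a typical location. We regard such six-tuples as vectors in $\mathcal W=\R^6/\R\mathbf 1$, and our aim is to obtain the zero vector.

\medskip\noindent\emph{Step 1: templates.}
Take five balls of radius $1/20$, called sites, centred at $-\frac52,-1,0,1,\frac52$ on the first coordinate axis. A \emph{template} assigns masses $\nu_{-1},\nu_0,\nu_1\ge0$ to the three inner sites. It also assigns a value $z\in[-1,1]$ to each site: $a$ to site $0$, $b$ to both sites $\pm1$, and $y$ to both outer sites.

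Put independent Poisson numbers of points, with means $\nu_{-1},\nu_0,\nu_1$, in the inner sites. Put at least four points in each outer site. Then the neighbours are ordered as follows.
\begin{itemize}[itemsep=0pt]
\item A point of site $0$ sees its own site, then the sites $\pm1$, then the outer sites.
\item A point of site $\pm1$ sees its own site, then site $0$, then an outer site.
\item A point of an outer site has its three nearest neighbours in its own site.
\end{itemize}
Define $w\in\mathcal W$ by $w_{ij}=\E\sum_vz(v_i)z(v_j)$. The outer points contribute a multiple of $\mathbf 1$, so $w$ depends only on the template.

We show that $0$ is an interior point of the convex hull of these vectors. If not, there is $(c_{ij})\ne0$ with $\sum c_{ij}=0$ and $c\cdot w\ge0$ for all templates. By homogeneity this holds for all real $a,b,y$. Write $Q(z_0,\dots,z_3)=\sum_{i<j}c_{ij}z_iz_j$, and put $c_{ji}=c_{ij}$ and $r_i=\sum_{j\ne i}c_{ij}$.

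First take $\nu_{\pm1}=0$, $\nu_0=\nu$ and $y=1$. Then
\[
c\cdot w=\nu e^{-\nu}\bigl\{Q(a,1,1,1)+\nu\,Q(a,a,1,1)+\tfrac12\nu^2Q(a,a,a,1)\bigr\}.
\]
This is nonnegative and vanishes at $a=1$, so its derivative in $a$ vanishes there:
\[
r_0+\nu(r_0+r_1)+\tfrac12\nu^2(r_0+r_1+r_2)=0\qquad\text{for all }\nu>0 .
\]
Since also $\sum r_i=0$, every $r_i$ is zero. It follows that
\[
c_{01}=c_{23},\qquad c_{02}=c_{13},\qquad c_{03}=c_{12},\qquad c_{01}+c_{02}+c_{03}=0 .
\]

Next take $y=0$, $b=1$, and all three masses equal to $\nu\to0$. The leading contribution comes from configurations with exactly two inner points. These are mutual nearest neighbours unless they lie in the opposite sites $\pm1$. Hence
\[
c\cdot w=c_{01}\,(a^2+4a+2)\,\nu^2+O(\nu^3).
\]
The bracket equals $2$ at $a=0$ and $-1$ at $a=-1$. So $c_{01}=0$, and $Q=c_{02}(z_0-z_1)(z_2-z_3)$.

Finally take $y=0$, $b=1$ and $(\nu_{-1},\nu_0,\nu_1)=(0,1,2)$. A point contributes only if it is alone in its site and the other inner site holds exactly two points. Thus
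\[
c\cdot w=c_{02}\,e^{-3}\{2(a-1)+(1-a)a\}=c_{02}\,e^{-3}(a-1)(2-a).
\]
This takes both signs unless $c_{02}=0$. Hence $c=0$, a contradiction.

We can therefore choose finitely many templates whose vectors $w^1,\dots,w^\ell$ have $0$ in the interior of their convex hull. Then $0$ is a convex combination of them with strictly positive weights, and their affine hull is $\mathcal W$. So there are $\rho>0$ and an affine map $\omega(\cdot)$, from the ball $\{\xi\in\mathcal W:|\xi|\le\rho\}$ to the probability simplex, such that
\begin{equation}\label{eq:section}
\sum_l\omega_l(\xi)\,w^l=\xi .
\end{equation}

\medskip\noindent\emph{Step 2: the cloud and the field.}
The field must be independent of the cloud, so we encode the template values in fast oscillations of the intensity. Fix a weight vector $\omega$, numbers $H,\delta>0$ and an integer $k\ge1$. Let $\varphi(x)$ be $2\pi k$ times the first coordinate of $x$.

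Take a row of $\ell$ unit cubes. Shrink template $l$ into the ball of radius $1/8$ at the centre of the $l$-th cube, keeping its masses. Multiply its values by $\sqrt{\omega_l}$, and give each outer site mass $H$. Spread each mass uniformly over its site and repeat the row periodically. This defines a density $\lambda_H$ and a value function $z$, both zero off the sites. Let $\V$ be the uniformly shifted Poisson process with intensity
\[
\lambda(x)=\delta+\lambda_H(x)\bigl(1+z(x)\cos\varphi(x)\bigr).
\]

Let $\Theta(x)$ be the argument of a complex Gaussian field whose real and imaginary parts are independent, centred and stationary, with the same smooth, compactly supported covariance. Given $\Theta$, let the $\zeta(x)$ be independent signs with means $\cos(\varphi(x)+\Theta(\delta x))$. The law of $\Theta$ is unchanged by adding a constant or changing sign. Hence $\zeta$ is stationary, has the law of $-\zeta$, and has finite range. For $x\ne x'$,
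\[
8\E\zeta(x)\zeta(x')=4\cos\bigl(\varphi(x)-\varphi(x')\bigr)\,\Gamma(\delta(x-x')),
\]
where $\Gamma(x)=\E\cos(\Theta(x)-\Theta(0))$ is continuous and $\Gamma(0)=1$.

The shifted intensity is ergodic, and the field is mixing and independent of it. So $\Xi$ is ergodic. Assumption~\ref{ass} holds, and $\Hn$ fails because nearby observations are correlated given the locations. Define $\Psi(\omega)\in\mathcal W$ by
\[
\Psi_{ij}(\omega)=8\E\sum_v\zeta(v_i)\zeta(v_j),
\]
where $v$ runs over the locations in one period. This is a positive multiple of the moment vector at a typical location. It remains to solve $\Psi(\omega)=0$.

\medskip\noindent\emph{Step 3: approximation.}
We claim that
\begin{equation}\label{eq:approx}
\lim_{H\to\infty}\ \limsup_{k\to\infty}\ \limsup_{\delta\to0}\ \sup_\omega\Bigl|\Psi(\omega)-\sum_l\omega_lw^l\Bigr|=0 .
\end{equation}
Consider the $l$-th cube, and let $N_l$ be its number of points. Let $\mathcal G$ be the event that both outer sites hold at least four points and that the background intensity $\delta$ puts no point in the cube. The complement of $\mathcal G$ contributes at most $8\E[N_l\mathbf 1_{\mathcal G^c}]$ to each coordinate. This tends to zero in the stated order of limits, because the masses of the sites tend to their nominal values as $k\to\infty$.

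On $\mathcal G$, the three nearest neighbours of each point of the cube lie in the cube. As $\delta\to0$, the factor $\Gamma$ tends to one and the background disappears. Expand the remaining Poisson expectation as a series of integrals over the positions $x_1,\dots,x_n$ of the points. Apart from the normalizing constant, which converges, each integrand is a sum of terms
\[
(\text{an integrable function not depending on }k)\times4\cos\bigl(\varphi(x_i)-\varphi(x_j)\bigr)\prod_{e=1}^n\bigl(1+z(x_e)\cos\varphi(x_e)\bigr)
\]
with $i\ne j$. By the Riemann--Lebesgue lemma, only the constant term of this trigonometric polynomial survives as $k\to\infty$, and that term is $z(x_i)z(x_j)$. Each integral is a polynomial in $\sqrt{\omega_l}$, and the series is dominated because the intensity is at most $2\lambda_H$. The convergence is therefore uniform in $\omega$.

The limit in $\mathcal W$ is $\omega_lw^l$ times the probability that two independent Poisson$(H)$ variables are both at least four. Letting $H\to\infty$ proves \eqref{eq:approx}.

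\medskip\noindent\emph{Step 4: an exact zero.}
Fix $H,k,\delta$ so that the supremum in \eqref{eq:approx} is at most $\rho$. The map $\Psi$ is continuous. Indeed, the law of the cloud in a bounded set is continuous in $\omega$ in total variation, and the two-sided bounds on $\lambda$ give uniform tail bounds for the number of points and for the neighbour distances. By \eqref{eq:section}, the map $\xi\mapsto\xi-\Psi(\omega(\xi))$ sends the ball $\{|\xi|\le\rho\}$ into itself. Brouwer's theorem gives a fixed point $\xi$, and there $\Psi(\omega(\xi))=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By scaling, assume that the intensity is $1/\pi$, and place the typical location at $v_0=0$. Then $(|v_1|^2,|v_2|^2)$ has density $e^{-t'}$ on $\{0<t<t'\}$. The two directions are uniform and independent of each other and of the distances.

Let $J_0$, $I_0$ and $I_1$ be the usual Bessel functions. We use the identity $\int_0^{t'}J_0(2\sqrt{st})\,dt=-\partial_sJ_0(2\sqrt{st'})$ and Weber's integral \citep[\S13.31]{Wat},
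\[
\int_0^\infty e^{-t}J_0(2\sqrt{st})J_0(2\sqrt{s't})\,dt=e^{-s-s'}I_0(2\sqrt{ss'}).
\]
For $s=|\xi|^2/4$ and $s'=|\xi'|^2/4$, they give
\begin{equation}\label{eq:chi}
\chi(s,s'):=\E e^{i(\xi\cdot v_1+\xi'\cdot v_2)}=e^{-s-s'}\Bigl\{I_0(2\sqrt{ss'})-\sqrt{s'/s}\;I_1(2\sqrt{ss'})\Bigr\}.
\end{equation}
In particular, the functions $w_{ij}(s)=\E\cos(\xi\cdot(v_i-v_j))$ are
\[
w_{01}(s)=e^{-s},\qquad w_{02}(s)=(1-s)e^{-s},\qquad w_{12}(s)=\chi(s,s).
\]

\medskip\noindent\emph{The field.}
Take frequencies $\xi_1,\dots,\xi_5\in\R^2$ with $\xi_3=\xi_1+\xi_2$, and put $s_a=|\xi_a|^2/4$. Let $\Theta_1,\Theta_2,\Theta_4,\Theta_5$ be independent uniform phases, and put $\Theta_3=\Theta_1+\Theta_2$. Let $\Phi_1,\dots,\Phi_5$ be smooth functions, compactly supported in $(0,1)$, with $\sum_a\|\Phi_a'\|_\infty<1$. Given the phases, let the $X_x$ be independent with distribution functions
\[
u+D_x(u),\qquad D_x(u)=\sum_{a=1}^5\cos(\xi_a\cdot x+\Theta_a)\,\Phi_a(u),\qquad 0\le u\le1 .
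\]
This field is stationary and satisfies Assumption~\ref{ass}. It is ergodic if $\xi_1,\xi_2,\xi_4,\xi_5$ satisfy no integer relation.

For an ordering $(i,j,l)$ of $(0,1,2)$,
\[
\mathbb P(X_{v_i}<X_{v_j}<X_{v_l})=\E\int_0^1(u+D_{v_i})(1-u-D_{v_l})(1+D_{v_j}')\,du .
\]
Expand the product and average over the phases. The linear terms vanish. A product of two waves survives only if their indices agree, and a product of three only if their indices are $1,2,3$. Since $\int(1-u)\Phi_a\Phi_a'=-\int u\,\Phi_a\Phi_a'=\frac12\|\Phi_a\|_2^2$, the probability equals
\begin{equation}\label{eq:q}
P_j:=\frac16+\frac14\sum_{a=1}^5\|\Phi_a\|_2^2\,(w_{ij}+w_{jl}-2w_{il})(s_a)-\frac14\sum_{(a_0,a_1,a_2)}e_{a_j}\,\chi(s_{a_1},s_{a_2}).
\end{equation}
The last sum runs over the permutations of $(1,2,3)$, and $e_a=\int\Phi_a'\Phi_b\Phi_c$ for $\{a,b,c\}=\{1,2,3\}$. The right side depends only on the middle index $j$, and $P_0+P_1+P_2=\frac12$. Hence $p_3$ is uniform if the vector $\Delta=(P_0-\frac16,\ P_1-P_2)$ is zero.

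\medskip\noindent\emph{The first three waves.}
Fix $\Phi_1,\Phi_2$ with $\Phi_3:=\Phi_1\Phi_2'-\Phi_1'\Phi_2\not\equiv0$, small enough that $\sum_{a\le3}\|\Phi_a'\|_\infty<\frac12$. Then $e_1-e_2=-\|\Phi_3\|_2^2$. Take $\xi_1=(2k,0)$ and $\xi_2=(0,2k+2)$, so that $s_1=k^2$, $s_2=(k+1)^2$ and $s_3=s_1+s_2$.

Insert $I_\nu(y)=e^y(2\pi y)^{-1/2}(1+O(1/y))$ in \eqref{eq:chi}. With $C_0=1/(2e\sqrt\pi)$, we obtain as $k\to\infty$
\[
\chi(s_1,s_2)=-C_0k^{-2}+O(k^{-3}),\qquad \chi(s_2,s_1)=C_0k^{-2}+O(k^{-3}),
\]
and $\chi(s_a,s_a)=O(k^{-3})$ for $a\le3$. All other terms of \eqref{eq:q} that involve these waves are exponentially small. Their total contribution to $\Delta$ is therefore
\begin{equation}\label{eq:triple}
\bigl(0,\,-\tfrac12C_0\|\Phi_3\|_2^2\,k^{-2}\bigr)+O(k^{-3}).
\end{equation}

\medskip\noindent\emph{The last two waves.}
Wave $a\in\{4,5\}$ contributes $\frac14\|\Phi_a\|_2^2\,\mathbf b(s_a)$ to $\Delta$, where
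\[
\mathbf b(s)=\bigl((2-s)e^{-s}-2\chi(s,s),\ 3se^{-s}\bigr).
\]
The second coordinate is positive. The first is $3s+O(s^2)$ near $0$, and it is negative at $s=2$ because $I_0>I_1$. Fix a small $s_4>0$ and $s_5=2$. Then $(0,1)$ lies in the open cone spanned by $\mathbf b(s_4)$ and $\mathbf b(s_5)$.

For large $k$ we can thus cancel \eqref{eq:triple} exactly, with positive values of $\|\Phi_4\|_2^2$ and $\|\Phi_5\|_2^2$ of order $k^{-2}$. Taking $\Phi_4$ and $\Phi_5$ to be multiples of one fixed function keeps $\sum_a\|\Phi_a'\|_\infty<1$. The directions of $\xi_4$ and $\xi_5$ are still free, and almost every choice gives ergodicity. Finally, $\Hn$ fails because $D_x$ is continuous and not constant in $x$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

The following identity is due to \citet{Yan}. The functional $\tau$ is the sign covariance of \citet{BD}, and the form given here is stated in \citet[Section~5.2]{EZ}.

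\begin{theorem}\label{thm:yan}
Let $\mu$ be a probability measure on $\R^2$ with continuous marginals $\mu_1,\mu_2$, and put
\[
C(s,u)=\mu\bigl((-\infty,s]\times(-\infty,u]\bigr)-\mu_1((-\infty,s])\,\mu_2((-\infty,u]).
\]
Draw four independent points from $\mu$, sort them by first coordinate, and call their second coordinates $U_1,\dots,U_4$. Define
\[
\tau(\mu):=\mathbb P\bigl(\max(U_1,U_2)<\min(U_3,U_4)\ \text{ or }\ \min(U_1,U_2)>\max(U_3,U_4)\bigr)-\tfrac13 .
\]
Then
\[
\tau(\mu)=12\int C^2\,d\mu+24\iint C^2\,d\mu_1\,d\mu_2 .
\]
In particular $\tau(\mu)\ge0$, with equality if and only if $\mu=\mu_1\otimes\mu_2$.
\end{theorem}

The last lemma is an application of de Finetti's theorem.

\begin{lemma}\label{lem:finetti}
Let $X$ be a random field on $\R^d$ whose finite-dimensional laws $P_{x_1,\dots,x_k}$ depend measurably on the locations. There is a random probability kernel $K$ such that, for every $k$,
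\[
P_{x_1,\dots,x_k}=\E[K_{x_1}\otimes\dots\otimes K_{x_k}]\qquad\text{for Lebesgue-almost every }(x_1,\dots,x_k).
\]
Consequently, if $\V$ is an independent Cox process with random intensity $\lambda$, then $\Xi$ is distributed as a Cox process directed by $\lambda(x)\,dx\,K_x(du)$, with $K$ independent of $\lambda$.
\end{lemma}

\begin{proof}
Let $V_1,V_2,\dots$ be i.i.d.\ with a positive density $f$. Given this sequence, draw $U_1,U_2,\dots$ with finite-dimensional laws $P_{V_1,\dots,V_k}$. The pairs $(V_i,U_i)$ are exchangeable, so they are conditionally i.i.d.\ given a random probability measure on $\R^d\times\R$. By the law of large numbers, the first marginal of that measure is $f(x)\,dx$. Disintegrate it as $f(x)\,dx\,K_x(du)$. Comparing the two resulting expressions for the law of the first $k$ pairs proves the first claim.

Given their number, the points of $\V$ in a bounded set have a joint density. So marking them by $X$, or by independent draws from $K$, gives the same law. The marking theorem for Poisson processes, applied given $(\lambda,K)$, proves the second claim.
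\end{proof}

\end{document}
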